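# A Counting Proof of Convergence for Adaptive Branch and Bound in Robust Control Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuan, Apkarian, Hosoe and Tuy test feasibility in robust control by a branch and bound algorithm for separable concave minimization. Their main convergence result says that the algorithm either decides whether the optimal value is positive, or runs forever, in which case that value is zero. We give a short proof by counting rectangles, with no nested sequences, subsequences or limit points. It assumes, as the original proof does, that the concave terms are continuous and that the relaxed problems have minimizers. It also yields an explicit iteration bound. The same count proves the corresponding results for their four algorithms for constant scaling and bilinear matrix inequalities on bounded domains. Their analogous statement for a general reverse convex constraint is false. We give a counterexample, and a weaker statement valid for compact domains and continuous data.

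## 1 Introduction

Let $\mathcal L$ denote an affine function with symmetric matrix values. The search for an output feedback controller together with a constant diagonal scaling leads to the system

$$\mathcal L(Z,x,y)<0,\qquad x_iy_i=1,\quad i=1,\dots,m, \tag{1}$$

called LFP in [11]. Many other design problems lead to the bilinear matrix inequality (BMI)

$$\mathcal L(z,x,y)<0,\qquad z_{ij}=x_iy_j,\quad i=1,\dots,m,\ j=1,\dots,n. \tag{2}$$

Both systems are convex for fixed $x$, and Tuan, Apkarian, Hosoe and Tuy [11] attack them by branch and bound over a rectangle of the $x$-space. The central result is [11, Proposition 1], on which their other four convergence statements are modelled. It concerns the concave programming algorithm (CPA), applied to a problem with continuous separable concave part and optimal value $v$:

*If CPA stops, it decides correctly whether $v>0$. If it never stops, then $v=0$.*

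The difficulty lies in the subdivision rule, which goes back to Falk and Soland [2]. A rectangle is cut at the solution of its relaxed problem. Nothing in the rule keeps this point away from the boundary, and the rectangles need not shrink to points.

The proof in [11] follows the method of the textbooks [3, 12]. It extracts an infinite nested sequence of rectangles, then a subsequence with a constant branching index, then a convergent subsequence of relaxed solutions. It shows that the relaxation on the limit rectangle is exact at the limit point, and finally passes to the limit in the stopping tests.

Our proof needs none of these constructions. It consists of three observations.

1. A rectangle is cut only if its relaxation error is at least $|v|$.
2. Such an error keeps the cut a fixed distance from both ends of the side being cut.
3. A rectangle has room for only boundedly many such cuts.

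Counting by volume is not new. It was used for bisection of the longest side by Balakrishnan, Boyd and Balemi [1]. Lu, Liu and Zhou [7] bound the number of iterations when the most violated coordinate is cut at its midpoint, and Rashwan [9] uses disjoint boxes to prove convergence of a polyblock method. It is also classical that a chord is exact at the ends of its interval. Our step is to make this last fact uniform over all subintervals (Lemma 2), so that the count applies to the unmodified rule of [2, 11]. We know of no earlier proof of this form for that rule.

Section 2.1 contains the whole proof of the main result. The rest of the paper treats the other algorithms of [11]: general tools in Sections 2.2 and 2.3, system (1) in Section 3, and system (2) in Section 4. We recover Propositions 1, 3, 4 and 5 of [11] in full. Proposition 2 of [11] fails in its stated generality, and we prove it for its application to (1). No result of [11] is used.

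We write $[p,q]=\{x:p_i\le x_i\le q_i\ \forall i\}$ and $x^{-1}=(1/x_1,\dots,1/x_m)$. The norm $\|\cdot\|$ is the largest absolute value of a coordinate, and $\lambda_{\max}$ is the largest eigenvalue. As the definition of the algorithms requires, every feasible relaxed problem is assumed to have a minimizer. An infeasible one has value $+\infty$.

## 2 Branch and Bound Scheme and Its Convergence

### 2.1 Separable concave objective: CPA

Consider

$$(P)\qquad v=\inf\{\omega(u):u=(x,y)\in F\},\qquad \omega(x,y)=f_1(y)+\sum_{i=1}^m g_i(x_i),$$

where $\emptyset\ne F\subset[a,b]\times R^n$ and each $g_i$ is concave and continuous on $[a_i,b_i]$. (If $F$ is empty, the algorithm stops at once.) In [11], $F$ is convex and $f_1$ is linear. This makes the relaxed problems tractable, but the proof does not use it.

**Bounding.** For $M=[p,q]\subset[a,b]$, let $\psi_i$ be the chord of $g_i$ on $[p_i,q_i]$, that is, the affine function agreeing with $g_i$ at both ends. By concavity, $e_i:=g_i-\psi_i\ge0$ on this interval. Hence

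$$\beta(M)=\min\Big\{f_1(y)+\sum_i\psi_i(x_i):(x,y)\in F,\ x\in M\Big\}$$

is a lower bound for $\omega$ on $F_M:=\{(x,y)\in F:x\in M\}$. In particular, $v$ is finite. A minimizer $u(M)=(x(M),y(M))$ satisfies

$$\omega(u(M))-\beta(M)=\sum_i e_i(x_i(M)). \tag{3}$$

**Adaptive subdivision rule.** Choose $i$ maximizing $e_i(x_i(M))$ and cut $M$ along $x_i=x_i(M)$.

The *margin* of a cut of $[p,q]$ along $x_i=t$ is $h=\min\{t-p_i,\,q_i-t\}$.

**Lemma 1** *If $M=[p,q]$ is subdivided by $K$ successive cuts, each of margin at least $\eta>0$, then*

$$K+1\le\Phi_\eta(M):=\prod_{i=1}^m\max\Big\{1,\frac{q_i-p_i}{\eta}\Big\}.$$

*Proof* Each cut splits one side into two parts of length at least $\eta$ and leaves the other sides unchanged. So the values of $\Phi_\eta$ on the two pieces add up to its value on the rectangle being cut. At the end there are $K+1$ pieces, each with $\Phi_\eta\ge1$. □

Let $\mu$ be the common modulus of continuity of the $g_i$:

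$$\mu(h)=\max_i\,\max\{|g_i(s)-g_i(t)|:s,t\in[a_i,b_i],\ |s-t|\le h\}.$$

By uniform continuity, $\mu(h)\to0$ as $h\to0$.

**Lemma 2** *If the adaptive cut of $M$ has margin $h$, then $\sum_i e_i(x_i(M))\le 2m\,\mu(h)$.*

*Proof* Let the cut be along $x_i=t$, so that $t$ is $p_i+h$ or $q_i-h$. The values of $\psi_i$ at these two symmetric points add up to $g_i(p_i)+g_i(q_i)$. Since $e_i\ge0$,

$$e_i(t)\le e_i(p_i+h)+e_i(q_i-h)=[g_i(p_i+h)-g_i(p_i)]+[g_i(q_i-h)-g_i(q_i)]\le2\mu(h).$$

By the rule, $e_i(t)$ is the largest of the $m$ terms of the sum. □

We state the algorithm with a tolerance $\varepsilon\ge0$. The exact algorithm of [11] is the case $\varepsilon=0$.

**Algorithm CPA.** Begin with a list containing only $[a,b]$.

*Step 1.* Compute $\beta(M)$, and $u(M)$ if $\beta(M)<+\infty$, for each new rectangle $M$. If some $\omega(u(M))\le0$, stop and report $v\le0$.

*Step 2.* Discard the rectangles with $\beta(M)>-\varepsilon$. If the list is empty, stop and report $v>-\varepsilon$.

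*Step 3.* Take a rectangle of the list with least $\beta(M)$, replace it by the two pieces given by the adaptive rule, and return to Step 1.

**Proposition 1** *Whenever CPA stops, its report is correct. Suppose $\delta:=\max\{|v|,\varepsilon\}>0$, and choose $\eta>0$ such that $2m\mu(h)<\delta$ for all $h<\eta$. Then CPA stops within $\Phi_\eta([a,b])$ iterations. In particular, an infinite run is possible only if $\varepsilon=0$ and $v=0$.*

*Proof* The report in Step 1 is correct because $u(M)\in F$. The uncut rectangles, discarded or not, cover $[a,b]$, so the least of their bounds is at most $v$. This justifies the report in Step 2.

A rectangle $M$ chosen in Step 3 has this least bound, since the discarded ones have larger bounds. It has also passed Steps 1 and 2. Therefore

$$\beta(M)\le\min\{v,-\varepsilon\},\qquad \omega(u(M))\ge\max\{v,0\}. \tag{4}$$

By (4), (3) and Lemma 2, the margin $h$ of its cut satisfies

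$$\delta\le\omega(u(M))-\beta(M)\le2m\mu(h).$$

Thus every cut has margin at least $\eta$. Each iteration that does not stop makes one cut, so Lemma 1 gives the bound. □

This proves the main result, together with the finiteness for $\varepsilon>0$ noted after it in [11]. For $\varepsilon>0$, [11] also discards rectangles with $\beta(M)=-\varepsilon$. This only changes the second report to $v\ge-\varepsilon$.

**Remark 1.** If the $g_i$ have a Lipschitz constant $L>0$, we may take $\eta=\delta/(2mL)$. The number of iterations is then at most

$$\prod_{i=1}^m\max\Big\{1,\frac{2mL(b_i-a_i)}{\max\{|v|,\varepsilon\}}\Big\}. \tag{5}$$

The dimension of $y$ does not appear, in agreement with the experiments in [11, Section 5].

**Remark 2.** Continuity is used tacitly in [11] when limits are taken. It is automatic if $g_i$ is concave on an open interval containing $[a_i,b_i]$, as in all the applications there, and it cannot be dropped. Take

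$$F=\{(x,y):0\le x\le1,\ -\sqrt x\le y\le0\},\qquad \omega=y+g(x),$$

with $g(0)=-2$ and $g(x)=2$ for $x>0$. On $[0,q]$ the relaxed problem minimizes $-2+4x/q-\sqrt x$, so the cut is at $q^2/64$. Since $\omega\ge1$ for $x>0$, Step 1 never stops. The left piece is always retained. The run is infinite although $v=-2$.

### 2.2 Reverse convex constraint: DCPA

From now on $\varepsilon=0$. Let $M_\kappa$ be the rectangle cut at iteration $\kappa$, let $h_\kappa$ be the margin, and put $u_\kappa=u(M_\kappa)$, $\beta_\kappa=\beta(M_\kappa)$. Whatever the subdivision rule, an infinite run satisfies

$$\liminf_{\kappa\to\infty}h_\kappa=0. \tag{6}$$

Otherwise all margins from some iteration on would be at least some $\eta>0$. Lemma 1 would then bound the number of later cuts in each of the finitely many rectangles present at that iteration. For CPA, (6) and $\beta_\kappa\le v\le\omega(u_\kappa)\le\beta_\kappa+2m\mu(h_\kappa)$ show that the best value found in an infinite run tends to $v$.

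The second scheme of [11], called DCPA, minimizes a linear function $\omega$ over

$$F=\{u\in C:G(u)\le0\},\qquad G(x,y)=f_1(y)+\sum_i g_i(x_i),$$

where $C\subset[a,b]\times R^n$ is convex, $f_1$ is convex, and the $g_i$ are as before. Here $F$ may be empty. The relaxed problem replaces each $g_i$ in $G$ by $\psi_i$. Step 1 tests the best point of $F$ with $x=x(M)$, if there is one. The other steps are those of CPA.

Proposition 2 of [11] asserts that an infinite run again forces $v=0$. This is not true in general.

**Example.** Let $[a,b]=[0,2]$, $C=[0,2]\times[0,1]$, $G=y+1-x^2$ and $\omega=x-2$. Then $v=-1$. On $[p,2]$ with $0\le p<1$, the relaxed constraint is $y+1+2p-(p+2)x\le0$. The minimizer is $(p',0)$, where

$$p'=\frac{1+2p}{p+2}\in(p,1).$$

No point of $F$ has $x=p'$, so Step 1 does not stop. The piece $[p,p']$ is discarded, because the chord of $1-x^2$ is positive there. The piece $[p',2]$ has the same form as its parent and a negative bound. Hence the run is infinite.

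The lack of feasible trial points is a known obstacle in spatial branch and bound; see [5]. What remains true is the following.

**Proposition 2** *Whenever DCPA stops, its report is correct. If $C$ is compact, $f_1$ is continuous and the run is infinite, then $v\le0$ and some cluster point of $(u_\kappa)$ is optimal.*

*Proof* The reports and the inequality $\beta_\kappa\le\min\{v,0\}$ are justified as in Proposition 1. Lemma 2 and the relaxed constraint give $G(u_\kappa)\le2m\mu(h_\kappa)$. By (6) and compactness, some cluster point $\bar u\in C$ has $G(\bar u)\le0$. Thus $\bar u\in F$, and $\omega(u_\kappa)=\beta_\kappa$ gives $\omega(\bar u)\le\min\{v,0\}$. □

### 2.3 Rounding and cutting planes

The conclusion $v=0$ is restored when relaxed solutions can be rounded to nearby feasible points, as happens for (1) and (2).

Put $f(u)=\lambda_{\max}[\mathcal L(u)]$. This function is convex and has a global Lipschitz constant $\Lambda>0$. Let $F\neq\emptyset$ be the set defined by the equalities in (1) or (2) and the bounds on the variables, and let $v=\inf_F f$. The system is feasible within these bounds exactly when $v<0$.

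The four remaining algorithms of [11] have a common form. Each rectangle $M$ is assigned a set $H_M\supset F_M$, and all these sets lie in one bounded set. The bound $\beta(M)$ and the point $u(M)$ are computed in one of two ways.

- *LMI version.* Minimize $f$ over $H_M$.
- *LP version.* Minimize over $H_M$ the maximum of the affine minorants of $f$ stored so far, starting with one. Whenever $f(u_\kappa)>\beta_\kappa$, store a further minorant $l_\kappa$ with $l_\kappa(u_\kappa)=f(u_\kappa)$, given by a subgradient. Earlier bounds are not recomputed.

Step 1 rounds $u(M)$ to a point $\hat u(M)\in F$ and reports feasibility if $f(\hat u(M))<0$. It may test other points of $F$ as well. Step 2 discards the rectangles with $\beta(M)\ge0$ and reports infeasibility if none is left. Step 3 cuts a rectangle with least bound. Both pieces count as new rectangles, even if the margin is zero.

**Lemma 3** *Suppose there is a constant $\Gamma$ such that $\|u_\kappa-\hat u(M_\kappa)\|\le\Gamma h_\kappa$ for all $\kappa$. Then, in either version, the reports are correct and an infinite run implies $v=0$.*

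*Proof* As in Proposition 1, the reports are correct, $\beta_\kappa\le\min\{v,0\}$ and $f(\hat u(M_\kappa))\ge\max\{v,0\}$. With $r_\kappa=f(u_\kappa)-\beta_\kappa\ge0$, we obtain

$$|v|\le f(\hat u(M_\kappa))-\beta_\kappa\le\Lambda\Gamma h_\kappa+r_\kappa.$$

By (6), it suffices to show that $r_\kappa\to0$. In the LMI version $r_\kappa=0$.

For the LP version we adapt the argument of Kelley [4]. Suppose $r_\kappa>\theta>0$ for infinitely many $\kappa$. By boundedness, some set of diameter at most $\theta/(2\Lambda)$ contains $u_\kappa$ for infinitely many of these indices. Fix one such index $\kappa$. Only finitely many bounds were computed before $l_\kappa$ was stored, so for another such index $\nu$ the computation of $\beta_\nu$ used $l_\kappa$. The affine minorant $l_\kappa$ also has Lipschitz constant $\Lambda$, and it agrees with $f$ at $u_\kappa$. Hence

$$r_\nu\le f(u_\nu)-l_\kappa(u_\nu)\le2\Lambda\|u_\nu-u_\kappa\|\le\theta,$$

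a contradiction. □

The proof is the same if Steps 1 and 2 use the tests $\le0$ and $>0$ of CPA, with the reports $v\le0$ and $v>0$.

## 3 The Constant Scaling Problem

As in [11], restrict $Z$ in (1) to a nonempty compact set $\mathcal Z$ and $x$ to $[a,b]$, where $\alpha:=\min_i a_i>0$. The rounding of $u=(Z,x,y)$ is $\hat u=(Z,x,x^{-1})$.

### 3.1 CPA and DCPA

The reformulation in [11] imposes the convex constraints $y_i\ge1/x_i$. Then $\sum_i(y_i-1/x_i)$ is a sum of nonnegative terms and vanishes exactly when $y=x^{-1}$. CPA takes this sum as its objective, so Proposition 1 and (5) apply with $g_i(t)=-1/t$ and $L=\alpha^{-2}$.

DCPA puts the sum in the constraints. It is the LMI version of Section 2.3, with the adaptive rule for $g_i(t)=-1/t$ and

$$H_M=\Big\{(Z,x,y):Z\in\mathcal Z,\ x\in M,\ y\ge x^{-1},\ \sum_i\big(y_i+\psi_i(x_i)\big)\le0\Big\}.$$

**Proposition 3** *For (1) with the above bounds, DCPA either stops with a correct report, or is infinite and $v=0$.*

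*Proof* At $u=u_\kappa$, Lemma 2 gives

$$\|u-\hat u\|\le\sum_i(y_i-1/x_i)\le\sum_i e_i(x_i)\le2m\alpha^{-2}h_\kappa.$$

Apply Lemma 3. □

### 3.2 The linear programming algorithm

The algorithm LPA is the LP version in which $H_M$ is defined by $Z\in\mathcal Z$ and, for each $i$,

$$p_iq_iy_i+x_i\le p_i+q_i,\qquad s^2y_i+x_i\ge2s\quad\text{for } s=p_i,\ q_i,\ \sqrt{p_iq_i}. \tag{7}$$

These inequalities describe the region between the chord and three tangents of the arc $y_i=1/x_i$, so $H_M\supset F_M$. They imply

$$x_i\in[p_i,q_i],\qquad 1/y_i\in[p_i,q_i]. \tag{8}$$

Indeed, for $p_i<q_i$, comparing the first inequality with those for $s=p_i,q_i$ gives $1/q_i\le y_i\le1/p_i$. Then $p_i\le2p_i-p_i^2y_i\le x_i\le p_i+q_i-p_iq_iy_i\le q_i$. For $p_i=q_i$ the arc is a single point, and we take (8) as part of the definition.

The subdivision rule chooses $i$ maximizing $|x_iy_i-1|$ at $u(M)$, and cuts side $i$ at $\frac12(x_i+1/y_i)$.

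**Proposition 4** *For (1) with the above bounds, LPA either stops with a correct report or is infinite. In the latter case $v=0$, so the system is infeasible within these bounds.*

*Proof* Let $u_\kappa=(Z,x,y)$ and let $i$ be the chosen index. By (8), the cut is midway between two points of $[p_i,q_i]$. Hence

$$2h_\kappa\ge|x_i-1/y_i|\ge\alpha|x_iy_i-1|.$$

For every $j$,

$$|y_j-1/x_j|\le\alpha^{-1}|x_jy_j-1|\le\alpha^{-1}|x_iy_i-1|\le2\alpha^{-2}h_\kappa.$$

Apply Lemma 3. □

## 4 The BMI Problem

### 4.1 Concave reformulation

For a matrix inequality that is quadratic in $x\in[a,b]$, [11] replaces $xx'$ by a symmetric matrix $W$ with $W-xx'$ positive semidefinite. The trace of this difference, $\mathrm{Trace}(W)-\sum_ix_i^2$, is nonnegative and vanishes exactly when $W=xx'$. CPA minimizes this trace. Proposition 1 and (5) apply with $g_i(t)=-t^2$ and $L=2\max\{\|a\|,\|b\|\}$.

### 4.2 Branching on one group of variables

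Consider (2) with $x\in[a,b]$ and $y\in[c,d]$, where $c>0$ as in [11]. Write $\rho_{ij}=z_{ij}-x_iy_j$. The set $H_M$ is defined by $x\in M$, $y\in[c,d]$ and the inequalities of McCormick [8], which are linear in $(z,x,y)$:

$$-(x_i-p_i)(y_j-c_j)\le\rho_{ij}\le(q_i-x_i)(y_j-c_j), \tag{9}$$

$$-(q_i-x_i)(d_j-y_j)\le\rho_{ij}\le(x_i-p_i)(d_j-y_j). \tag{10}$$

Clearly $H_M\supset F_M$. The constraints $x\in M$, $y\in[c,d]$ are omitted in [11] because, for sides of positive length, they follow by comparing each lower bound in (9), (10) with each upper bound. We keep them to cover degenerate sides.

Rounding replaces $z_{ij}$ by $x_iy_j$. The subdivision rule chooses $(i,j)$ maximizing $|\rho_{ij}|$ at $u(M)$, and cuts side $i$ at $\frac12(x_i+z_{ij}/y_j)$. The LMI and LP versions are called LMIBBA and LPBBA in [11]. See [6, 10] for the general idea of branching on few variables.

**Proposition 5** *For (2) with the above bounds, each of LMIBBA and LPBBA either stops with a correct report or is infinite. In the latter case $v=0$, so the system is infeasible within these bounds.*

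*Proof* Let $u_\kappa=(z,x,y)$ and let $(i,j)$ be the chosen pair. Since $0\le y_j-c_j\le y_j$, dividing (9) by $y_j$ shows that $z_{ij}/y_j=x_i+\rho_{ij}/y_j$ lies in $[p_i,q_i]$. The cut is again midway between two points of this interval, so $2h_\kappa\ge|\rho_{ij}|/y_j$. Therefore

$$\|u_\kappa-\hat u(M_\kappa)\|=|\rho_{ij}|\le2\|d\|\,h_\kappa.$$

Apply Lemma 3. □

## 5 Conclusion

For continuous concave terms, CPA stops when $v\ne0$ because every cut then has a margin bounded away from zero, and only boundedly many such cuts fit in a rectangle. For the algorithms that round their relaxed solutions, convergence reduces to one inequality between the rounding distance and the margin. The example in Section 2.2 shows that without such a rounding an infinite run can occur when $v<0$.
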